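# Principal functions in high-dimensional varying coefficient models: minimax rates and a sharp phase transition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the minimax rate for the principal functions of a principal varying coefficient model with $n$ observations and $p$ predictors, without sparsity. The rate has a phase transition at an explicit value of $p/n$, which is $1/r$ for $r$ analytic principal functions. Below this value, alternating least squares converges geometrically to a rate-optimal estimator. If sufficiently many predictors are active, every coefficient function can then be estimated at the root-$n$ rate, with a confidence band of that width. Above this value the coefficient functions cannot be estimated consistently, but their span can, until $p$ reaches order $n^2$.

**KEYWORDS** Alternating least squares; B-splines; confidence bands; minimax rate; phase transition

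## 1. Introduction

A varying coefficient model (VCM) [1,2] lets the effects of the predictors change with an index variable $T$. The observations $(Y_i,T_i,X_i)$, $i\le n$, are i.i.d. and satisfy
$$Y_i=g^{\rm T}(T_i)X_i+\epsilon_i,\tag{1}$$
where $X_i\in\mathbb R^p$ and $g=(g_1,\dots,g_p)^{\rm T}$ is unknown. The principal VCM of Jiang et al. [3] assumes
$$g(t)=U\gamma(t),\tag{2}$$
with a $p\times r$ loading matrix $U$ and principal functions $\gamma=(\gamma_1,\dots,\gamma_r)^{\rm T}$. What is identified is the *principal space* $\mathcal G=\operatorname{span}(\gamma_1,\dots,\gamma_r)$, which describes the ways in which $T$ modifies the effects.

The model was studied for fixed $p$ in [3,4]. Zhao et al. [5] let $p$ diverge and bounded the error of rank-constrained spline least squares. He et al. [6] treated several responses, and Klopp and Pensky [7,8] studied matrix and sparse estimators for the VCM.

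Three questions remain after [5]. First, with $K$ basis functions, their theory needs the spline design with $pK$ columns (or its sparse submatrices) to have full column rank. The unrestricted VCM must therefore be estimable already, and it is not known how many more predictors (2) can support. Second, their bound concerns $g$ as a whole. It gives neither the optimal accuracy for $\mathcal G$ nor inference for a single $g_j$. Third, as they point out, it does not cover the output of an alternating algorithm. The first question is a practical one: their genetic example has $n=327$ and 54,241 markers, screened down to 500 before fitting.

We answer these questions for fixed $r$ and without sparsity. Let $\rho$ be the signal-to-noise ratio and $d$ the smoothness of $\gamma$. We define a critical ratio $\tau\le 1/r$ in (4), and show that for Gaussian predictors independent of $T$ the minimax error for $\mathcal G$ is
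$$1\wedge\Big(\frac{(n\bar\rho)^2}{n\bar\rho+p}\Big)^{-d/(2d+1)},\qquad \bar\rho=\begin{cases}\rho,&\lim p/n<\tau,\\ \rho\wedge1,&\lim p/n>\tau.\end{cases}\tag{3}$$
When the noise and a typical coefficient function are of order one, $\rho\asymp p$ and the results are as follows.

| Range of $p$ | Error for $\mathcal G$ | Root mean square error of the $g_j$ |
|---|---|---|
| $p\ll n^{1/(2d)}$ | $(np)^{-d/(2d+1)}$ | $(np)^{-d/(2d+1)}$ |
| $n^{1/(2d)}\ll p<\tau n$ | $(np)^{-d/(2d+1)}$ | $n^{-1/2}$ |
| $\tau n<p\ll n^2$ | $(n^2/p)^{-d/(2d+1)}$ | not consistent |
| $p\gtrsim n^2$ | not consistent | not consistent |

Additional predictors thus help until $p=\tau n$, where the error jumps by a power of $n$. To our knowledge, the rate (3), the threshold and the root-$n$ inference up to that threshold are new.

Several ideas come from other problems. In multi-task regression [9,10], moment and alternating methods estimate the column space of $U$ once $n$ exceeds a large multiple of $rp$. One singular subspace of a matrix can be estimable when the other is not [11,12], and the scale $p=n^2$ is known from the estimation of signal strength [13–15]. Our profile criterion avoids incidental-parameter bias for the same reason as limited information maximum likelihood with many instruments [16]. The benefit of many loadings has an analogue in factor models [17]. Definition (4) is a continuous version of Rado's transversal condition [18], and we make it quantitative with the small-ball and net method of [19].

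Section 2 treats estimation below the critical ratio, and Section 3 treats inference. Section 4 covers larger $p$ and the lower bounds. Section 5 discusses what is left open. All proofs are in the Appendix.

## 2. Principal varying coefficient models below the critical ratio

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. For vector-valued functions on $[0,1]$, the norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_{(d)}$ are the $L^2$, supremum and Hölder norms. The orthogonal projection on a subspace $\mathcal E$ is $\Pi_{\mathcal E}$, and $A^+$ is the pseudoinverse of $A$. Our loss is $\ell(\widehat{\mathcal G},\mathcal G)=\|\Pi_{\widehat{\mathcal G}}-\Pi_{\mathcal G}\|_F$, with projections in $L^2[0,1]$.

Fix $r$, $d>1$ and $M\ge3$. The conditions are as follows.

(A1) The density of $T$ on $[0,1]$ lies between $1/M$ and $M$.

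(A2) For every unit vector $a$, $E[(a^{\rm T}X)^2\mid T]\ge1/M$ and $E[\exp\{(a^{\rm T}X)^2/M\}\mid T]\le2$.

(A3) Given $(X,T)$, the error has mean zero and variance $\sigma^2>0$, and $E[\exp\{\epsilon^2/(M\sigma^2)\}\mid X,T]\le2$.

(A4) The singular values of $U$ lie in $[\lambda/M,M\lambda]$. The function $\gamma$ belongs to a known set $\mathcal C$, closed in the supremum norm, whose elements satisfy $\|\gamma\|_{(d)}\le M$ and $\int\gamma\gamma^{\rm T}\succeq I/M$.

(A5) For every unit vector $a$, the conditional density of $a^{\rm T}X$ given $T$ is at most $M$.

The conditional law of $X$ is unknown and need not be continuous in $T$. The set $\mathcal C$ is compact by the Arzelà–Ascoli theorem. This set and the law of $T$ are fixed. The remaining quantities may change with $n$, so the results hold uniformly over the model. The positive constants $c,C$ do not depend on $n$, and "w.h.p." means with probability tending to one.

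Put $\rho=\lambda^2/\sigma^2$ and $N(\rho)=(n\rho)^2/(n\rho+p)$. The *critical ratio* is
$$\tau(\gamma)=\min_{\mathcal E}\frac{P\{\Pi_{\mathcal E}\gamma(T)\ne0\}}{\dim\mathcal E},\qquad \tau(\mathcal C)=\inf_{\gamma\in\mathcal C}\tau(\gamma),\tag{4}$$
where $\mathcal E$ ranges over the nonzero subspaces of $\mathbb R^r$. It depends on $\gamma$ only through $\mathcal G$. By Fatou's lemma the minimum is attained and $\tau$ is lower semicontinuous in the supremum norm. Conditions (A1) and (A4) give $\tau(\mathcal C)>0$.

**Remark 2.1:** The $p\dim\mathcal E$ loadings in the directions $\mathcal E$ affect only the observations with $\Pi_{\mathcal E}\gamma(T_i)\neq0$. The condition $p/n<\tau(\gamma)$ says that these observations outnumber those loadings for every $\mathcal E$. If no nonzero element of $\mathcal G$ vanishes on a set of positive measure, as for analytic functions, then $\tau(\gamma)=1/r$. If $\gamma=(1,h)^{\rm T}$ and $h(T)$ has no atom other than zero, then $\tau(\gamma)=\min\{1/2,P(h(T)\ne0)\}$.

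Let $\mathcal S_K$ be the space of $\mathbb R^r$-valued splines $\psi=\sum_kc_kB_k$ of a fixed order at least $d+1$, with $K$ equal knot intervals. The B-splines are normalized by $\sum_kB_k=1$. Let $Q_K$ be the $L^2$ projection on $\mathcal S_K$.

For $h:[0,1]\to\mathbb R^p$, write $[h]=(X_i^{\rm T}h(T_i))_{i\le n}$. For $\varphi:[0,1]\to\mathbb R^r$, let $Z_\varphi$ be the linear map $W\mapsto[W\varphi]$ on $\mathbb R^{p\times r}$. With $Y$ the response vector, define
$$\widehat U_\varphi=Z_\varphi^+Y,\qquad F(\varphi)=\|Y-Z_\varphi\widehat U_\varphi\|^2.$$

The algorithm uses two small constants $\eta$ and $\eta_1$.

1. Let $\varphi_0$ minimize $F$ over a fixed finite subset of $\mathcal C$ that is an $\eta_1$-net in the supremum norm. Put
$$\mathcal S_K^0=\Big\{\psi\in\mathcal S_K:\int\psi\varphi_0^{\rm T}=0\Big\},\qquad \mathcal D=\{\varphi_0+\psi:\psi\in\mathcal S_K^0,\ \max_k\|c_k\|\le\eta\}.$$
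2. For $k\ge0$, let $\varphi_{k+1}$ minimize $\|Y-Z_\varphi\widehat U_{\varphi_k}\|^2$ over $\varphi\in\mathcal D$.

Step 1 consists of a bounded number of linear regressions. Each iteration of Step 2 consists of one linear regression and one convex problem in $O(K)$ variables.

**Theorem 2.1:** *Assume* (A1)–(A5), $\limsup p/n<\tau(\mathcal C)$, $\rho\le n^2$ *and* $N=N(\rho)\to\infty$. *Take* $K=\lceil N^{1/(2d+1)}\rceil$ *and* $\kappa=1+p/(n\rho)$. *There are constants* $\eta,\eta_1,C$ *such that the following holds w.h.p. For every* $k\ge C\kappa\log N$, *the estimators* $\widehat\gamma=\varphi_k$, $\widehat U=\widehat U_{\widehat\gamma}$, $\widehat g=\widehat U\widehat\gamma$ *and* $\widehat{\mathcal G}=\operatorname{span}\widehat\gamma$ *satisfy*
$$\ell(\widehat{\mathcal G},\mathcal G)\le CN^{-d/(2d+1)},\qquad \|\widehat g-g\|_2^2\le C\Big(\frac{\sigma^2p}{n}+\lambda^2N^{-2d/(2d+1)}\Big).$$
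*If* $p=o(n)$, *condition* (A5) *is not needed.*

**Remark 2.2:** If $\rho\gtrsim p/n$, then $N\asymp n\rho$ and $O(\log n)$ iterations suffice. The rate for $\mathcal G$ is then the rate available with $U$ known, although the unknown loadings may use up any fixed fraction of the sample below $r\tau(\mathcal C)$. In all cases $\kappa\le1+\sqrt p$ for large $n$. The theorem allows $pK\gg n$, and its last sentence covers discrete predictors.

## 3. Root-$n$ inference in PVCM

We now take $\sigma$ fixed and $\lambda^2=p$, so that a typical $g_j$ is of order one. We refine the estimator by an undersmoothed Gauss–Newton step and then smooth the result, following the two-step idea of [20].

Let $K_1$ be the largest multiple of $K$ not exceeding $n/\log^2n$. On $\mathbb R^{p\times r}\times\mathcal S^0_{K_1}$, define $\widehat D(W,\psi)=[W\widehat\gamma+\widehat U\psi/\sqrt p]$, and set
$$(\check W,\check\psi)=\widehat D^+(Y-[\widehat g]),\qquad \widetilde g=(\widehat U+\check W)(\widehat\gamma+Q_K\check\psi/\sqrt p).$$
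Let $\widehat V_j$ be the $r\times r$ diagonal block of $(\widehat D^{\rm T}\widehat D)^{-1}$ belonging to row $j$ of $W$, and let $\widehat\sigma^2=F(\widehat\gamma)/(n-rp)$. The oracle estimator $g^o=\widehat U_\gamma\gamma$ is ordinary least squares with $\gamma$ known. We write $U_j$ for row $j$ of $U$.

**Theorem 3.1:** *In addition to the conditions of Theorem 2.1, let* $\sigma$ *be fixed,* $\lambda^2=p$, $\max_j\|U_j\|\le\log p$, *and* $p\ge n^b$ *for some* $b>1/(2d)$.

(i) $p^{-1}\|\widehat g-g^o\|_2^2=o_p(1/n)$.

(ii) *There are vectors* $\zeta_j\in\mathbb R^r$, *linear in the errors given the design, such that*
$$\max_{j\le p}\sup_{t\in[0,1]}|\widetilde g_j(t)-g_j(t)-\gamma^{\rm T}(t)\zeta_j|=o_p(n^{-1/2}).$$
*W.h.p., the eigenvalues of their conditional covariance matrices lie in* $[c/n,C/n]$.

(iii) *Suppose also that the errors are Gaussian given the design and* $\inf_t\|\gamma(t)\|\ge c$. *Let* $q_\alpha$ *be the* $1-\alpha$ *quantile of* $\chi_r^2$. *For each* $j$, *the band*
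$$\widetilde g_j(t)\pm\widehat\sigma\{q_\alpha\,\widehat\gamma^{\rm T}(t)\widehat V_j\widehat\gamma(t)\}^{1/2}$$
*has width* $O_p(n^{-1/2})$ *and covers* $g_j$ *on all of* $[0,1]$ *with probability at least* $1-\alpha-o(1)$.

**Remark 3.1:** By (i), not knowing the principal functions has no first-order effect on the total squared error. The condition on $\|\gamma(t)\|$ holds when $\mathcal G$ contains the constants, as in [5].

## 4. Higher dimensions and lower bounds

Suppose that $E[XX^{\rm T}\mid T]=\Sigma$ does not depend on $T$. Then the components of $E[YX\mid T=t]=\Sigma U\gamma(t)$ span $\mathcal G$, so there is no need to estimate $\Sigma$.

Split the sample into halves. In each half, regress $Y_iX_i$ componentwise on splines in $T_i$. Use a sufficiently large constant number $K_0$ of knot intervals in the first half and $K$ in the second, and call the fits $\widehat m_1$ and $\widehat m_2$. Let $\widetilde{\mathcal G}$ be the span of the $r$ leading right singular functions of the kernel $\widehat m_1^{\rm T}(s)\widehat m_2(t)$.

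**Theorem 4.1:** *Assume* (A1)–(A4), $E[XX^{\rm T}\mid T]=\Sigma$ *and* $N=N(\rho\wedge1)\to\infty$. *With* $K=\lceil N^{1/(2d+1)}\rceil$,
$$\ell(\widetilde{\mathcal G},\mathcal G)=O_p(N^{-d/(2d+1)}).$$

The next theorem shows that both rates and the threshold between them are optimal.

**Theorem 4.2:** *Let* $r\ge2$ *and* $p\to\infty$. *Let* $T$ *satisfy* (A1), *and let* $T$, $X\sim\mathcal N(0,I_p)$ *and* $\epsilon\sim\mathcal N(0,\sigma^2)$ *be independent. Suppose that* $\mathcal C$ *contains a Hölder ball of positive radius centred at* $\gamma^*$. *Put* $N=N(\rho\wedge1)$ *if* $\liminf p/n>\tau(\gamma^*)$, *and* $N=N(\rho)$ *otherwise. For large* $n$,
$$\inf_{\widehat{\mathcal G}}\sup_{U,\gamma}P\{\ell(\widehat{\mathcal G},\mathcal G)\ge c(1\wedge N^{-d/(2d+1)})\}\ge1/2.\tag{5}$$
*If* $\liminf p/n>\tau(\gamma^*)$, *then even with* $\gamma=\gamma^*$ *known,*
$$\inf_{\widehat g}\sup_UP\{\|\widehat g-g\|_2\ge c\lambda\}\ge1/2.\tag{6}$$
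*The suprema are over* (A4), *and may be restricted to* $\max_j\|U_j\|\le\lambda p^{-1/2}\log p$.

Theorems 2.1, 4.1 and 4.2 and the lower semicontinuity of $\tau$ give the following.

**Corollary 4.1:** *Let* $r\ge2$, $p\to\infty$ *and* $\rho\le n^2$, *and let* $p/n$ *tend to a limit in* $[0,\infty]$ *other than* $\tau(\gamma^*)$. *Let* $\mathcal C$ *be a sufficiently small closed Hölder ball centred at* $\gamma^*$. *Over the models satisfying* (A1)–(A5) *with* $X$ *independent of* $T$, *the minimax rate in probability for* $\ell$ *is* (3) *with* $\tau=\tau(\gamma^*)$. *The same is true if predictors and errors are restricted to be Gaussian.*

**Remark 4.1:** Both endpoints of the range of $p$ in Theorem 3.1 are sharp. Beyond $\tau n$, (6) rules out consistency. At the other end, Wedin's theorem [21] turns any estimator of $g$ into an estimator of $\mathcal G$ with loss at most $C\|\widehat g-g\|_2/\lambda$. Thus (5) excludes the root-$n$ rate when $p=o(n^{1/(2d)})$.

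Consistency up to $p=o(n^2)$ does require a condition on how the design depends on the index.

**Proposition 4.1:** *Let* $b>0$, $p\ge n^{1+b}$ *and* $r=5$. *There are* $M$ *and* $\mathcal C$ *such that no estimator of* $\mathcal G$ *is uniformly consistent under* (A1)–(A5). *This holds even if the errors are Gaussian and* $X$ *is Gaussian given* $T$, *with covariance analytic in* $T$.

## 5. Conclusion

The coefficient functions of a principal VCM can be estimated with up to $\tau n$ predictors, far beyond the range of the unrestricted model. The principal functions can be estimated with many more, without sparsity, if the second moments of the predictors do not depend on the index.

We have taken $r$ to be fixed and known, and the choice of $K$ uses $d$ and the order of $N$. The initial search has bounded size, but the bound may be large. We have not analysed the SCAD-penalized algorithm of [5]. The critical case $p/n\to\tau$ remains open, as does the rate under index-dependent designs when $\tau n<p\le n^{1+o(1)}$.

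## Appendix

Let $\mathbf X$ be the $n\times p$ design matrix and $\epsilon$ the error vector. Let $P_\varphi$ be the projection on the range of $Z_\varphi$, and $P_\varphi^\perp=I-P_\varphi$. For $\psi=\sum_kc_kB_k\in\mathcal S_K$ we use the standard facts [22,23]
$$\|\psi\|_\infty\le\max_k\|c_k\|\le C\|\psi\|_\infty\le C\sqrt K\|\psi\|_2,$$
$$\|Q_Kh\|_\infty\le C\|h\|_\infty,\qquad\|Q_Kh-h\|_\infty\le CK^{-d}\|h\|_{(d)}.$$
For any function $\psi$ and any $e\in\mathbb R^n$, the Cauchy–Schwarz inequality gives
$$\|[W\psi]\|\le\|\mathbf X\|\|W\|_F\|\psi\|_\infty,\qquad
|\langle e,[W\psi]\rangle|\le\max_i|e_i|\,\|\mathbf X\|\|W\|_F\Big(\sum_i\|\psi(T_i)\|^2\Big)^{1/2}.\tag{7}$$

**Lemma A.1:** *Assume* (A1), (A2), (A4) *and* $K\le n/\log^2n$. *W.h.p.,* $\|\mathbf X\|\le C\sqrt{n+p}$ *and, for all* $\psi\in\mathcal S_K$,
$$\sum_i\|\psi(T_i)\|^2\asymp n\|\psi\|_2^2,\qquad\|[U\psi]\|^2\asymp n\lambda^2\|\psi\|_2^2,\qquad\|Z_\psi\|_F^2\le Cnp\|\psi\|_2^2.$$

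**Proof of Lemma A.1:** The bound on $\|\mathbf X\|$ is the usual one for independent sub-Gaussian rows [24]. W.h.p., each knot interval contains of order $n/K$ observations. On one interval, $\psi$ is a polynomial of fixed degree. The first two quadratic forms are then given by sample Gram matrices of fixed size, with sub-exponential summands and well-conditioned expectations. For the third, $\|Z_\psi\|_F^2=\sum_i\|X_i\|^2\|\psi(T_i)\|^2$, and $\|X_i\|^2/p$ is sub-exponential. Bernstein's inequality gives all three bounds on that interval with probability at least $1-Ce^{-cn/K}$. Take a union bound and sum over the intervals. ■

**Lemma A.2:** *Assume in addition* (A5) *and* $\limsup p/n<\tau(\mathcal C)$. *For each* $\varphi\in\mathcal C$, *w.h.p., for all* $W\in\mathbb R^{p\times r}$ *and* $\psi\in\mathcal S_K$,
$$\|[W\varphi+U\psi]\|\ge c\sqrt n(\|W\|_F+\lambda\|\psi\|_2)\quad\text{if }W^{\rm T}U=0,\tag{8}$$
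$$\|[W\varphi+U\psi]\|\ge c\sqrt n\|W\varphi+U\psi\|_2-C\sqrt nK^{-d}\|W\|_F.\tag{9}$$
*The constants do not depend on* $\varphi$ *or* $K$. *If* $p=o(n)$, (A5) *is not needed.*

**Proof of Lemma A.2:** Choose $\limsup p/n<a<a'<\tau(\mathcal C)$. There is $\eta_0>0$ such that
$$P\{\|\Pi_{\mathcal E}\varphi(T)\|>2\eta_0\}>a'\dim\mathcal E$$
for all $\varphi\in\mathcal C$ and all nonzero $\mathcal E$. Otherwise a convergent subsequence of counterexamples and Fatou's lemma would contradict (4). Apply the law of large numbers on a finite net of subspaces. W.h.p., for every $\mathcal E$, at least $an\dim\mathcal E$ indices then satisfy $\|\Pi_{\mathcal E}\varphi(T_i)\|>\eta_0$. Condition on such $T_i$.

Give the pairs $(W,\psi)$ the norm $\|W\|_F+\lambda\|\psi\|_2$. By Lemma A.1 and (7), the map in (8) has norm at most $C_1\sqrt n$ w.h.p. We prove (8) for $\operatorname{rank}W\le k$, with a constant $\nu_k\le C_1$, by induction on $k$. The case $k=0$ is Lemma A.1.

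Take a pair of norm one with $\operatorname{rank}W=k$, and put $s=\nu_{k-1}/(4C_1)$. If the $k$th singular value of $W$ is at most $s$, delete that singular component. The induction hypothesis gives the lower bound
$$\{\nu_{k-1}(1-s)-C_1s\}\sqrt n\ge\nu_{k-1}\sqrt n/2.$$

Otherwise let $\mathcal E$ be the row space of $W$, and let $h=W\varphi+U\psi$. Since $W^{\rm T}U=0$,
$$\|h(t)\|\ge\|W\varphi(t)\|\ge s\|\Pi_{\mathcal E}\varphi(t)\|.$$
Thus at least $akn$ of the independent coordinates of $[h]$ have densities bounded by $M/(s\eta_0)$. The formula for the volume of a ball gives, for small $\delta$,
$$P\{\|[h]\|\le2C_1\delta\sqrt n\mid T_1,\dots,T_n\}\le(C\delta)^{akn}.\tag{10}$$
Factor $W$ into a $p\times k$ and a $k\times r$ matrix. This shows that the set of such pairs contains a $\delta$-net of size at most $(C/\delta)^{k(p+r)+\dim\mathcal S_K}$. The exponent is eventually at most $a''kn$ for some $a''<a$. For a small constant $\delta$, the union bound over the net therefore tends to zero. Approximation by the net gives $\|[h]\|\ge C_1\delta\sqrt n$, completing the induction.

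Without (A5), the Paley–Zygmund and Hoeffding inequalities bound the probability in (10) by $e^{-cn}$ for a small constant $\delta$. If $p=o(n)$, the net has size $e^{o(n)}$, and this suffices.

For (9), write $W=W_1+UA$ with $W_1^{\rm T}U=0$. Apply (8) to $(W_1,AQ_K\varphi+\psi)$, and apply (7) to the remainder $UA(\varphi-Q_K\varphi)$. ■

**Lemma A.3:** *Assume* (A3) *and condition on the design. Let* $\theta$ *range over a subset of a ball of radius* $C$ *in a normed space of dimension at most* $CK$. *Let the vectors* $a_\theta$ *be bounded and Lipschitz with constant* $C$. *Let the matrices* $A_\theta$ *be bounded and Lipschitz with constant* $\alpha$ *in Frobenius norm and* $\beta$ *in operator norm. With probability at least* $1-Ce^{-K}$,
$$\sup_\theta|a_\theta^{\rm T}\epsilon|\le C\sigma\sqrt K,\qquad\sup_\theta|\epsilon^{\rm T}A_\theta\epsilon-\sigma^2\operatorname{tr}A_\theta|\le C\sigma^2(\alpha\sqrt K+\beta K).$$

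**Proof of Lemma A.3:** For $l\ge0$, take $2^{-l}$-nets of size at most $e^{C(l+1)K}$, and link each point to a nearest point of the preceding net. Apply the sub-Gaussian tail bound and the Hanson–Wright inequality [24] to the coarsest net and to all links, at probability level $e^{-C'(l+1)K}$ with $C'$ large. Level $l$ contributes at most $C(l+1)2^{-l}$ times the stated bounds. Sum over $l$. ■

**Proof of Theorem 2.1:** Since $N\le n^3$ and $d>1$, we have $K\le n/\log^2n$ for large $n$. Also $K\to\infty$. The constants below do not depend on $\eta,\eta_1$ once these are small. We choose $\eta$ first and then $\eta_1$.

*Step 1: the initial value.* Let $m=[g]$ and let $\varphi$ belong to the net. By (7) and (9), the singular values of $Z_\varphi$ are of order $\sqrt n$. Hence $\|Z_\varphi^+m\|_F\le C\lambda$, and a variance calculation gives
$$F(\varphi)=\|P_\varphi^\perp m\|^2+\|\epsilon\|^2-\sigma^2rp+O_p(\sigma\lambda\sqrt n+\sigma^2\sqrt p).$$
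The remainder is $O_p(n\lambda^2N^{-1/2})=o_p(n\lambda^2)$.

Let $A_\varphi\varphi$ be the componentwise $L^2$ projection of $\gamma$ on $\operatorname{span}\varphi$. Apply (9) with $W=-Z_\varphi^+m$ and $\psi=Q_K\gamma$ to obtain
$$\|P_\varphi^\perp m\|\ge\sqrt n\lambda\{c\|\gamma-A_\varphi\varphi\|_2-CK^{-d}\}.$$
By (7), some point of the net has $\|P_\varphi^\perp m\|\le C\sqrt n\lambda\eta_1$. So w.h.p. $\|\gamma-A_{\varphi_0}\varphi_0\|_2\le C\eta_1$. Call a point of the net admissible if it has this deterministic property. The net is finite, so by a union bound we may treat $\varphi_0$ as a fixed admissible point.

The matrix $A=A_{\varphi_0}$ and its inverse are bounded. Replace $(U,\gamma)$ by $(UA,A^{-1}\gamma)$. Then $\int(\gamma-\varphi_0)\varphi_0^{\rm T}=0$ and $\|\gamma-\varphi_0\|_2\le C\eta_1$. Since this difference is Lipschitz, $\|\gamma-\varphi_0\|_\infty\le C\eta_1^{2/3}$.

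For a suitable matrix $A'=O(K^{-d})$, the spline $Q_K(\gamma-\varphi_0)-A'Q_K\varphi_0$ lies in $\mathcal S_K^0$. Therefore, if $\eta_1$ is small enough, there is $\bar\gamma\in\mathcal D$ with $\|\bar\gamma-\gamma\|_\infty\le CK^{-d}$.

For $\psi\in\mathcal S_K^0$, the functions $W\varphi_0$ and $U\psi$ are orthogonal in $L^2$. Thus (9) and (7) give, whenever $\|\varphi-\varphi_0\|_\infty\le\eta$,
$$\|[W\varphi+U\psi]\|\asymp\sqrt n(\|W\|_F+\lambda\|\psi\|_2),\qquad W\in\mathbb R^{p\times r},\ \psi\in\mathcal S_K^0.\tag{11}$$

*Step 2: stochastic terms.* By (7) and (11), $P_\varphi$ and $\sqrt nZ_\varphi^+$ are bounded and Lipschitz in operator norm on $(\mathcal D,\|\cdot\|_\infty)$. For $\psi\in\mathcal S_K$, put $H=Z_\psi Z_\varphi^+$. Then
$$\|H\|\le C\|\psi\|_\infty\le C\sqrt K\|\psi\|_2,\qquad\|H\|_F\le C\sqrt p\|\psi\|_2,\qquad\operatorname{tr}(P_\varphi^\perp H)=0.$$
The last identity follows from $Z_\varphi^+P_\varphi^\perp=0$.

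Let $R=[U(\gamma-\bar\gamma)]$, and let $\mathcal B$ be the span of $R$ and $\{[U\psi]:\psi\in\mathcal S_K\}$. Its dimension is $O(K)$. Apply Lemma A.3 with index $(\varphi,\psi,b)$, where $\varphi\in\mathcal D$ and $b$ is in the unit ball of $\mathcal B$. Take $\psi$ in the unit ball of $\|\cdot\|_\infty$ for the linear forms, and of $\|\cdot\|_2$ for the quadratic forms $P_\varphi^\perp H$, $H^{\rm T}H$ and $P_\varphi$. By homogeneity, w.h.p. and uniformly,
$$\begin{gathered}|\epsilon^{\rm T}P_\varphi^\perp b|\le C\sigma\sqrt K\|b\|,\\
|\epsilon^{\rm T}P_\varphi^\perp Hb|+|b^{\rm T}P_\varphi^\perp H\epsilon|\le C\sigma\sqrt K\|\psi\|_\infty\|b\|,\\
|\epsilon^{\rm T}P_\varphi^\perp H\epsilon|\le C\sigma^2(\sqrt{pK}+K^{3/2})\|\psi\|_2,\\
\|H\epsilon\|\le C\sigma(\sqrt p+K)\|\psi\|_2,\qquad\|P_\varphi\epsilon\|\le C\sigma\sqrt{p+K}.\end{gathered}\tag{12}$$

*Step 3: curvature.* For $\varphi\in\mathcal D$, put
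$$\Delta=\bar\gamma-\varphi,\quad v=[U\Delta],\quad b=v+R,\quad H=Z_\Delta Z_\varphi^+,$$
$$x=\sqrt n\lambda\|\Delta\|_2,\qquad x_0=\sqrt n\lambda K^{-d}.$$
Then $\|v\|\le Cx$, $\|R\|\le Cx_0$ and $\|\Delta\|_\infty\le2\eta$. Since $K^{-2d}\asymp K/N$ and $1/N=1/(n\rho)+p/(n\rho)^2$,
$$\sigma\sqrt K\le Cx_0,\quad\sigma^2\sqrt{pK}\le C\sqrt n\lambda x_0,\quad\sigma K\le C\sqrt n\lambda,\quad\|\Delta\|_\infty x_0\le Cx.\tag{13}$$

We have $Y=Z_\varphi U+b+\epsilon$, and so $Z_\Delta\widehat U_\varphi=v+H(b+\epsilon)$. Define
$$G(\varphi)=\langle P_\varphi^\perp Y,Z_\Delta\widehat U_\varphi\rangle=\|P_\varphi^\perp v\|^2+(R+\epsilon)^{\rm T}P_\varphi^\perp v+(b+\epsilon)^{\rm T}P_\varphi^\perp H(b+\epsilon).$$
By (11), $\|P_\varphi^\perp v\|\asymp x$. Also
$$|b^{\rm T}P_\varphi^\perp Hb|\le C\|\Delta\|_\infty(x^2+x_0^2)\le C\eta x^2+Cx_0x.$$
By (12) and (13), each remaining term has absolute value at most $Cx_0x$. For small $\eta$, these bounds give
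$$cx^2-Cx_0x\le G(\varphi)\le Cx^2+Cx_0x,\qquad\|Z_\Delta\widehat U_\varphi\|^2\le C\kappa x^2.\tag{14}$$
The derivative of $s\mapsto F(\bar\gamma-s\Delta)$ is $2G(\bar\gamma-s\Delta)/s$. Integrating over $(0,1]$ shows that $\Phi(\varphi)=F(\varphi)-F(\bar\gamma)$ satisfies
$$cx^2-Cx_0^2\le\Phi(\varphi)\le C(x^2+x_0^2).\tag{15}$$

*Step 4: iteration.* Take $\varphi=\varphi_k$. For $0\le s\le1$, the point $\varphi_k+s\Delta$ is feasible in the next minimization. Hence
$$F(\varphi_{k+1})\le F(\varphi_k)-2sG(\varphi_k)+C\kappa s^2x^2.$$
With $s$ a small multiple of $1/\kappa$, (14) and (15) yield
$$\Phi(\varphi_{k+1})\le(1-c/\kappa)\Phi(\varphi_k)+Cx_0^2/\kappa.$$
Since $\Phi(\varphi_0)\le Cn\lambda^2$, we get $\Phi(\varphi_k)\le Cx_0^2$ for $k\ge C\kappa\log N$. By (15), $x\le Cx_0$, that is, $\|\widehat\gamma-\bar\gamma\|_2\le CK^{-d}$. The Gram matrix of $\gamma$ is well conditioned, so the bound on $\ell$ follows. Finally,
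$$\|\widehat U-U\|_F=\|Z_{\widehat\gamma}^+(b+\epsilon)\|_F\le C(x_0+\sigma\sqrt p)/\sqrt n,$$
which gives the bound on $\widehat g$. ■

**Proof of Theorem 3.1:** Fix an admissible $\varphi_0$ and keep the parametrization above. In this proof $A\lesssim B$ means $A=O_p(B)$. Put $\delta=K^{-d}$ and $L=\sqrt{\log n}$. Since $N\asymp np$,
$$\sqrt{np}\,\delta\asymp\sqrt K,\qquad\sqrt n\,\delta\le Cn^{-c}.$$
Now let $\Delta=\gamma-\widehat\gamma$ and $\Xi=U-\widehat U$. Splitting $\Delta$ at $\bar\gamma$ and using Lemma A.1 gives
$$\|\Delta\|_2\lesssim\delta,\quad\sum_i\|\Delta(T_i)\|^2\lesssim n\delta^2,\quad\|[U\Delta]\|\lesssim\sqrt{np}\,\delta,\quad\|\Delta\|_\infty\lesssim\sqrt K\delta.$$

Define $D(W,\psi)=[W\gamma+U\psi/\sqrt p]$ on the domain of $\widehat D$, with norm $(\|W\|_F^2+\|\psi\|_2^2)^{1/2}$. By (11), applied with $K_1$, its singular values are of order $\sqrt n$. Put
$$W^o=Z_\gamma^+\epsilon,\quad e^o=P_\gamma^\perp\epsilon,\quad(W^\epsilon,\psi^\epsilon)=D^+\epsilon,\quad e=(I-DD^+)\epsilon.$$
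The sub-Gaussian maximal inequality, applied to coordinates and B-spline coefficients, gives
$$\begin{gathered}\max_i\big(|e_i^o|+|e_i|+\|X_i^{\rm T}W^o\|+\|X_i^{\rm T}W^\epsilon\|\big)\lesssim L,\\
\|\psi^\epsilon\|_\infty\lesssim L\sqrt{K_1/n},\qquad\|Q_K\psi^\epsilon\|_\infty\lesssim L\sqrt{K/n}.\end{gathered}\tag{16}$$

(i) Let $\Xi_2=\Xi+W^o$. Because $Z_\gamma^{\rm T}e^o=0$,
$$\Xi_2=(Z_{\widehat\gamma}^{\rm T}Z_{\widehat\gamma})^{-1}Z_\Delta^{\rm T}e^o-Z_{\widehat\gamma}^+[(U+W^o)\Delta].$$
By (7) and (16), $\|\Xi_2\|_F\lesssim\sqrt p\,\delta$. Thus $\|\widehat g-g^o\|_2\lesssim\sqrt p\,\delta$, proving (i). It also follows that $\|\Xi\|_F\lesssim\sqrt{p/n}$.

(ii) We have $(D-\widehat D)(W,\psi)=[W\Delta+\Xi\psi/\sqrt p]$, so
$$\|D-\widehat D\|\lesssim\sqrt{nK}\delta+\sqrt{K_1}=o(\sqrt n).\tag{17}$$
As in Step 1, and because $\mathcal S_K^0\subset\mathcal S_{K_1}^0$, there is $\Delta_1\in\mathcal S_{K_1}^0$ with $\|\Delta-\Delta_1\|_\infty\le CK_1^{-d}$. Then
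$$Y-[\widehat g]=\widehat D(\Xi,\sqrt p\Delta_1)+\epsilon+[\widehat U(\Delta-\Delta_1)]+[\Xi\Delta].$$
The third term has norm $\lesssim\sqrt{np}K_1^{-d}\to0$. Writing $\Xi=\Xi_2-W^o$ and using (7) and (16), the fourth has norm $\lesssim K\delta+L\sqrt n\delta\to0$.

Next, since $D^{\rm T}e=0$,
$$\widehat D^+\epsilon-D^+\epsilon=(\widehat D^{\rm T}\widehat D)^{-1}(\widehat D-D)^{\rm T}e+\widehat D^+(D-\widehat D)D^+\epsilon.$$
By (7) and (16),
$$\|(D-\widehat D)D^+\epsilon\|\lesssim L\sqrt n\delta+L\sqrt{K_1/n}\to0.$$

We claim that $\|(D-\widehat D)^{\rm T}e\|=o_p(\sqrt n)$. Uniformly over unit $(W,\psi)$, (7) gives
$$|\langle e,[W\Delta+\Xi_2\psi/\sqrt p]\rangle|\lesssim Ln\delta=o(\sqrt n).$$
What remains is the linear functional $\psi\mapsto\langle e,[W^o\psi]\rangle/\sqrt p$. For a fixed unit $\psi$, its numerator is the quadratic form in $\epsilon$ with matrix $(I-DD^+)Z_\psi Z_\gamma^+$. This matrix has trace zero, because the range of $D$ contains that of $Z_\gamma$. Its squared Frobenius norm is at most $Cp$. Summing conditional second moments over an orthonormal basis of $\mathcal S_{K_1}^0$ shows that the functional has norm $\lesssim\sqrt{K_1}=o(\sqrt n)$. This proves the claim.

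Together these bounds give
$$\|(\check W-\Xi-W^\epsilon,\ \check\psi-\sqrt p\Delta_1-\psi^\epsilon)\|=o_p(n^{-1/2}).$$
Since $\widehat\gamma-\varphi_0\in\mathcal S_K$, we have $\|Q_K\Delta_1-\Delta\|_\infty\le C\delta$. With (16), this gives $\|\widehat\gamma+Q_K\check\psi/\sqrt p-\gamma\|_\infty\lesssim L\delta$. The rows of $\widehat U+\check W$ have norms $\lesssim\log p$ uniformly. Therefore
$$\max_j\sup_t|\widetilde g_j(t)-g_j(t)-\gamma^{\rm T}(t)W_j^\epsilon|=o_p(n^{-1/2}).$$

It remains to remove the dependence of the leading term on $\varphi_0$, which was selected using the errors. Let $D_*$ be given by the same formula as $D$, on $\{W:W^{\rm T}U=0\}\times\mathcal S_{K_1}$. By (8), its singular values are of order $\sqrt n$. Put $(W^*,\psi^*)=D_*^+\epsilon$ and $\zeta_j=W_j^*$. The function $W^*\gamma$ depends neither on $\varphi_0$ nor on the parametrization.

If $W=W_1+UA/\sqrt p$ with $W_1^{\rm T}U=0$, then
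$$\|D(W,\psi)-D_*(W_1,\psi+AQ_{K_1}\gamma)\|\le C\sqrt nK_1^{-d}\|A\|.$$
The ranges of $D$ and $D_*$ have the same dimension, so their projections differ by at most $CK_1^{-d}$ in operator norm.

Apply this decomposition to $W^\epsilon$. The matrix $A$ has fixed size and is a bounded linear function of $D^+\epsilon$, so $\|A\|\lesssim n^{-1/2}$. Hence $\|W_1-W^*\|_F\lesssim K_1^{-d}$, and
$$\max_j\|W_j^\epsilon-\zeta_j\|\lesssim K_1^{-d}+\frac{\log p}{\sqrt{np}}=o(n^{-1/2}).\tag{18}$$
For a unit vector $a$, the functional $W\mapsto a^{\rm T}W_j$ has norm $1-o(1)$ on $\{W^{\rm T}U=0\}$, uniformly in $j$. The bounds on the covariance of $\zeta_j$ therefore follow from those on $D_*$.

(iii) Let $\Omega_j$ be the conditional covariance of $\zeta_j$. The difference $W_j^\epsilon-\zeta_j$ is conditionally a centred Gaussian vector, so by (18) its covariance is $o_p(1/n)$. With (17), this gives $\Omega_j=\sigma^2\widehat V_j+o_p(1/n)$. By (15) and $x_0^2\asymp K=o(n)$,
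$$F(\widehat\gamma)=\|P_{\bar\gamma}^\perp(R+\epsilon)\|^2+o_p(n)=\sigma^2(n-rp)+o_p(n).$$
Since $n-rp\ge cn$, the estimator $\widehat\sigma$ is consistent. Part (ii) and the Cauchy–Schwarz inequality now give
$$\sup_t\frac{\{\widetilde g_j(t)-g_j(t)\}^2}{\widehat\sigma^2\widehat\gamma^{\rm T}(t)\widehat V_j\widehat\gamma(t)}\le\zeta_j^{\rm T}\Omega_j^{-1}\zeta_j+o_p(1).$$
The quadratic form on the right is the same for every admissible $\varphi_0$, and its conditional law is $\chi_r^2$. ■

**Proof of Theorem 4.1:** Condition on all the $T_i$ and put $\nu^2=\lambda^2+\sigma^2$. Write $\widehat m_l=\Sigma U\gamma^{(l)}+\xi_l$, where $\gamma^{(l)}$ is the spline fit to the values $\gamma(T_i)$ in half $l$. The functions $\xi_1,\xi_2$ are independent and centred.

By (A2) and (A3), $\operatorname{Var}(Ya^{\rm T}X\mid T)\le C\nu^2\|a\|^2$. The first norm equivalence in Lemma A.1 therefore gives
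$$\|\gamma^{(2)}-\gamma\|_2\le CK^{-d},\qquad E\|a^{\rm T}\xi_2\|_2^2\le C\nu^2\|a\|^2K/n,$$
and the same bounds hold for the first half with $K_0$.

Let $f=U^{\rm T}\Sigma\widehat m_1=U^{\rm T}\Sigma^2U\gamma^{(1)}+U^{\rm T}\Sigma\xi_1$. The last term has norm $O_p(\lambda\nu/\sqrt n)=o_p(\lambda^2)$. For large $K_0$, w.h.p., the kernel $f^{\rm T}(s)\gamma(t)$ thus has right singular space $\mathcal G$ and $r$th singular value at least $c\lambda^2$. Moreover,
$$\widehat m_1^{\rm T}(s)\widehat m_2(t)-f^{\rm T}(s)\gamma(t)=f^{\rm T}(s)(\gamma^{(2)}-\gamma)(t)+\widehat m_1^{\rm T}(s)\xi_2(t).$$
We have $\|f\|_2=O_p(\lambda^2)$ and $\|\widehat m_1\|_2^2=O_p(\lambda^2+\nu^2p/n)$. Conditioning on $\widehat m_1$ and applying Wedin's theorem gives
$$\ell^2(\widetilde{\mathcal G},\mathcal G)=O_p\Big(K^{-2d}+\frac{K\nu^2}{n\lambda^2}+\frac{Kp\nu^4}{n^2\lambda^4}\Big)=O_p(K^{-2d}+K/N),$$
because $\lambda^2/\nu^2\asymp\rho\wedge1$. ■

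The lower bound needs a counterpart of Lemma A.2 on the other side of the threshold. Let $\mathcal E$, of dimension $k$, attain $\tau=\tau(\gamma^*)$ in (4). Put $\mathcal I=\{i:\Pi_{\mathcal E}\gamma^*(T_i)\ne0\}$. For $i\in\mathcal I$, let $\theta_i$ be the unit vector in the direction of $\Pi_{\mathcal E}\gamma^*(T_i)$.

**Lemma A.4:** *Under the design of Theorem 4.2, suppose* $\liminf p/n>\tau$. *W.h.p., the eigenvalues of*
$$V=\big(p^{-1}X_i^{\rm T}X_{i'}\,\theta_i^{\rm T}\theta_{i'}\big)_{i,i'\in\mathcal I}$$
*lie in* $[c,C]$.

**Proof of Lemma A.4:** We have $y^{\rm T}Vy=\|\sum_iy_iX_i\theta_i^{\rm T}\|_F^2/p$. W.h.p. this is at most $\|\mathbf X\|^2\|y\|^2/p\le C_1^2\|y\|^2$.

For a subspace $\mathcal F\subset\mathcal E$ of dimension $j\ge1$, minimality of $\mathcal E$ gives
$$P\{1\in\mathcal I,\ \theta_1\in\mathcal F\}=\tau k-P\{\Pi_{\mathcal E\ominus\mathcal F}\gamma^*(T)\ne0\}\le\tau j.$$
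Choose $\tau<a<a'<\liminf p/n$. By compactness and the reverse Fatou lemma, there is $\eta_0>0$ such that
$$P\{1\in\mathcal I,\ \operatorname{dist}(\theta_1,\mathcal F)\le2\eta_0\}<aj$$
for all $j$ and $\mathcal F$. For each $j$, fix a finite $\eta_0$-net of these subspaces, in the operator norm of their projections. W.h.p., each of the finitely many sets
$$\{i\in\mathcal I:\operatorname{dist}(\theta_i,\mathcal F')\le2\eta_0\},\qquad\mathcal F'\text{ in the net},\tag{19}$$
has at most $ajn$ elements. Condition on such $T_i$.

For a unit vector $y$, let $\beta_1\ge\dots\ge\beta_k$ be the eigenvalues of $B_y=\sum_iy_i^2\theta_i\theta_i^{\rm T}$ on $\mathcal E$, and put $\beta_{k+1}=0$. We prove the following by downward induction on $j$: for each $s>0$ there is $c>0$ such that, w.h.p., $y^{\rm T}Vy\ge c$ for all unit $y$ with $\beta_j\ge s$. Since $\beta_1\ge1/k$, the case $j=1$ proves the lemma.

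Fix $j$, $s$ and a small $\delta>0$. Vectors with $\beta_{j+1}\ge\delta^2\eta_0^2/k$ are covered by the induction hypothesis, and there are none if $j=k$. For any other vector, let $\mathcal F$ be the span of $j$ leading eigenvectors of $B_y$. Then
$$\sum_iy_i^2\operatorname{dist}^2(\theta_i,\mathcal F)\le\delta^2\eta_0^2.$$
Hence $y$ is within $\delta$ of a vector supported on one of the sets (19). So the remaining vectors with $\beta_j\ge s$ contain a $4\delta$-net of size at most $C(3/\delta)^{ajn}$.

For each point of this net, $\sum_iy_iX_i\theta_i^{\rm T}$ has $p$ independent $\mathcal N(0,B_y)$ rows. Consequently
$$P\{y^{\rm T}Vy\le(8C_1\delta)^2\}\le(C\delta/\sqrt s)^{jp}.$$
Since $p\ge a'n$, the union bound tends to zero for small $\delta$. Approximation by the net gives $y^{\rm T}Vy\ge(4C_1\delta)^2$, completing the induction. ■

**Proof of Theorem 4.2:** Give $U$ independent $\mathcal N(0,\lambda^2/p)$ entries. It satisfies (A4) and the stated row bound w.h.p., so it suffices to bound the error probability under this prior.

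*The hypotheses.* Let $J$ be a fixed nonzero $r\times r$ matrix. The components of $\gamma^*$ are continuous and linearly independent, so $\|J\gamma^*(t)\|\ge c$ on some interval. Divide this interval into $K$ equal parts. On part $l$, let $\phi_l$ be a copy of a fixed smooth bump with integral zero, rescaled in width only. For $\omega\in\{0,1\}^K$, put
$$\psi_\omega=aK^{-d}\sum_l\omega_l\phi_l,\qquad\gamma_\omega(t)=\exp\{\psi_\omega(t)J\}\gamma^*(t).$$
Then $\|\gamma_\omega-\gamma^*\|_{(d)}\le Ca$, so $\gamma_\omega\in\mathcal C$ for small $a$.

Take $e^{cK}$ vectors $\omega$ at mutual Hamming distance at least $K/8$ [25]. For two of them,
$$\gamma_\omega-\gamma_{\omega'}=(\psi_\omega-\psi_{\omega'})J\gamma^*+O(a^2K^{-2d}).$$
This difference has $L^2$ norm at least $caK^{-d}$. Its inner products with the components of $\gamma_{\omega'}$ are $O(aK^{-d-1})$, because the bumps integrate to zero and the other factors are Lipschitz. The principal spaces are therefore $caK^{-d}$-separated in $\ell$ once $K$ exceeds a constant.

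Suppose that, conditionally on variables independent of $\omega$ and on an event of probability at least $0.9$,
$$\mathrm{KL}(P_\omega,P_0)\le CN'\|\psi_\omega\|_\infty^2.\tag{20}$$
Take $K$ to be the larger of $\lceil(N')^{1/(2d+1)}\rceil$ and a large constant. The divergence is then at most $Ca^2K$. For small $a$, Fano's lemma [25] gives conditional error probability at least $0.9$, which proves (5) with $N'$ in place of $N$.

We verify (20) in three ways. For Gaussian laws we use the symmetrized divergence:
$$\mathrm{KL}\{\mathcal N(0,V_1),\mathcal N(0,V_0)\}\le\tfrac12\operatorname{tr}\{V_0^{-1}(V_1-V_0)V_1^{-1}(V_1-V_0)\}.\tag{21}$$

*(a) Known loadings.* Condition on $U$ and the design. Markov's inequality gives $\|\mathbf XU\|_F^2\le Cn\lambda^2$ with probability at least $0.9$. The divergence is $\|[U(\gamma_\omega-\gamma^*)]\|^2/(2\sigma^2)$, so (20) holds with $N'=n\rho$.

*(b) Rotations.* Take $J$ skew-symmetric, which is possible because $r\ge2$. Then $w_i=\|\gamma_\omega(T_i)\|$ does not depend on $\omega$. Put $S=\mathbf X\mathbf X^{\rm T}/p$. Given the design, $Y$ is centred Gaussian with covariance
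$$V_\omega=\sigma^2I+\lambda^2\big(S_{ii'}\gamma_\omega^{\rm T}(T_i)\gamma_\omega(T_{i'})\big)_{i,i'}.$$
The diagonal of $V_\omega-V_0$ vanishes. Its other entries are at most $C\lambda^2\|\psi_\omega\|_\infty w_iw_{i'}|S_{ii'}|$ in absolute value. Also $E\sum_{i\ne i'}S_{ii'}^2\le n^2/p$. Using $V_\omega\succeq\sigma^2I$ in (21) gives (20) with $N'=n^2\rho^2/p$.

If $p\ge4n$, then $S\succeq I/8$ w.h.p. The Schur product theorem gives $V_\omega\succeq\operatorname{diag}(\sigma^2+\lambda^2w_i^2/8)$. In this case (20) also holds with $N'=n^2/p$.

*(c) The critical subspace.* Suppose $\liminf p/n>\tau$, and take $J=\Pi_{\mathcal E}$. Then
$$Y_i=e^{\psi_\omega(T_i)}X_i^{\rm T}U\Pi_{\mathcal E}\gamma^*(T_i)+\{X_i^{\rm T}U\Pi_{\mathcal E^\perp}\gamma^*(T_i)+\epsilon_i\}.$$
Given the design, the vector in braces is independent of the first vector, and its law does not involve $\omega$. By data processing, it is enough to bound the divergence for the first vector, which vanishes outside $\mathcal I$.

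Divide its coordinates in $\mathcal I$ by $\lambda\|\Pi_{\mathcal E}\gamma^*(T_i)\|$. The result has law $\mathcal N(0,\Lambda V\Lambda)$, where $\Lambda=\operatorname{diag}(e^{\psi_\omega(T_i)})$. By Lemma A.4 and (21), the divergence is at most
$$C\|\Lambda V\Lambda-V\|_F^2\le Cn\|\psi_\omega\|_\infty^2.$$
Thus (20) holds with $N'=n$.

Since $N(\rho)\asymp\min(n\rho,n^2\rho^2/p)$, (a) and (b) prove (5) with $N(\rho)$. Since $N(1)\asymp\min(n,n^2/p)$, (b) and (c) prove it with $N(1)$ above the threshold. This establishes (5).

For (6), take $\tau<a<\liminf p/n$. The restriction of $U$ to $\mathcal E$ has $kp$ independent Gaussian coordinates. The data depend on these through $|\mathcal I|$ linear forms, and $|\mathcal I|\le akn$ w.h.p. So there are at least $cp$ orthogonal coordinates whose conditional law given the data is still that of independent $\mathcal N(0,\lambda^2/p)$ variables. Anderson's inequality and $\chi^2$ concentration give $\|\widehat U-U\|_F\ge c\lambda$ w.h.p. for every estimator. Projecting the components of $\widehat g$ on $\operatorname{span}\gamma^*$ transfers this bound to $\widehat g$. ■

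**Proof of Proposition 4.1:** We use Theorem 4.5 of [14]; see also [15]. Consider $m$ observations from $y=\beta^{\rm T}x+e$, with $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^q$ and independent Gaussian $e$. If $q\ge m^{1+b'}$ for some $b'>0$, there is $M'$ such that $\operatorname{Var}(e)/\operatorname{Var}(y)$ cannot be estimated consistently, uniformly over $\beta$, $\operatorname{Var}(e)$ and $\Sigma$ with spectrum in $[1/M',M']$. We show that a consistent estimator of $\mathcal G$ would contradict this for $m=5n$ and $q=\lfloor(p-1)/4\rfloor-1$.

Use $n$ observations to rescale $y$ so that $\operatorname{Var}(y)=1+o_p(1)$, and condition on them. Append an independent standard Gaussian predictor, and add both it and independent standard Gaussian noise to $y$. W.h.p., the new model has $1\le\|\beta\|\le C$ and error variance $v\in[1,3]$. It suffices to estimate $v$.

Arrange the other observations in groups of four, with predictors $x_1,\dots,x_4$ and response vector $\mathbf y\in\mathbb R^4$. For each group, draw $T$ uniformly on $[0,1]$ and $\xi\sim\mathcal N(0,1)$. Identify $\mathbb R^4$ with $\mathbb C^2$, put $z=e^{2\pi\mathrm it}$, and define the orthonormal vectors
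$$u_1(t)=(z,z^2)/\sqrt2,\qquad u_2(t)=(-z^3,z^4)/\sqrt2.$$
Set
$$Y=u_1^{\rm T}(T)\mathbf y,\qquad X_0=\{u_1(T)+u_2(T)\}^{\rm T}\mathbf y+\xi.$$
Let $X=(x_1,\dots,x_4,X_0)$, padded to dimension $p$ with independent standard Gaussian coordinates. Given $T$, this vector is Gaussian. Its covariance is analytic in $T$, with eigenvalues bounded above and away from zero.

With $w=v/(2v+1)$ and $\mathbf f=(\beta^{\rm T}x_l)_{l\le4}$, Gaussian conditioning gives
$$Y=\{(1-w)u_1(T)-wu_2(T)\}^{\rm T}\mathbf f+wX_0+\epsilon,$$
where $\epsilon\sim\mathcal N(0,v(1-w))$ is independent of $(X,T)$. This is a principal VCM with $r=5$ and $\gamma_w=(1,(1-w)u_1-wu_2)$. It satisfies (A1)–(A5) for large $M$, with $\mathcal C=\{\gamma_w:1/3\le w\le3/7\}$.

The projection of $\sqrt2\cos2\pi t$ on its principal space has squared norm $(1-w)^2/\{(1-w)^2+w^2\}$, which is strictly monotone in $w$. A uniformly consistent estimator of $\mathcal G$ would therefore estimate $w$, and hence $v$, uniformly consistently. This is the required contradiction. ■
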